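\documentclass{scrartcl}

\usepackage[english]{babel}
\usepackage{mathtools,amssymb,amsthm,mathpazo}
\usepackage{enumitem}
\setenumerate{label=\textup{(\alph*)}}
\usepackage[hidelinks]{hyperref}

\newcommand{\prox}[2]{\mathrm{prox}_{#1}(#2)}
\newcommand{\proj}[2]{\mathrm{proj}_{#1}(#2)}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Jhat}{\widehat{J}}
\newcommand{\jhat}{\widehat{j}}
\newcommand{\Uad}{U_{\mathrm{ad}}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Pythagorean proof of criticality measure-based error estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small
\noindent\textbf{Abstract.}
Li and Milz bounded the normal map-based criticality measure of a composite
optimization problem in a Hilbert space by that of its discretization plus
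three discretization errors. We give a one-paragraph proof of their theorem.
The first-order residual at a discrete point is close both to the discrete
decision space and to its orthogonal complement, so it is small by the
Pythagorean theorem. The resulting bound is stronger than the original one,
and a two dimensional example attains it. The same inequality yields error
estimates for the canonical criticality measure and the gap function.

\medskip
\noindent\textbf{AMS subject classifications.} 49M25, 65K10, 90C48
\par}

\section{Introduction}

A numerical method for an optimal control problem or an inverse problem works
with a discretization, and it stops once a discrete first-order residual is
below a tolerance. To interpret its output, one needs to know how large the
residual of the undiscretized problem can be at that point.

The problems studied in this note have the form
\begin{align}
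  \label{eq:problem}
  \min_{u \in U}\, \Jhat(u) + \psi(u),
\end{align}
and they are approximated by
\begin{align}
  \label{eq:problemh}
  \min_{u_h \in U_h}\, \jhat_h(u_h) + \psi_h(u_h).
\end{align}
Here $U_h$ is a closed subspace of a Hilbert space $U$, the functions $\Jhat$
and $\jhat_h$ are differentiable, and $\psi$ and $\psi_h$ are convex. For
$\tau > 0$, the norms of Robinson's normal maps \cite{Robinson1992} serve as
criticality measures for \eqref{eq:problem} and \eqref{eq:problemh}:
\begin{align*}
  \chi_{\mathrm{nor}}(v;\tau)
  & \coloneqq \|\tau(v-\prox{\psi/\tau}{v})
     + \nabla \Jhat(\prox{\psi/\tau}{v})\|_U,
  \\
  \chi_{\mathrm{nor},h}(v_h;\tau)
  & \coloneqq \|\tau(v_h-\prox{\psi_h/\tau}{v_h})
     + \nabla \jhat_h(\prox{\psi_h/\tau}{v_h})\|_U.
\end{align*}
The main theorem of Li and Milz \cite[Thm.~1]{LiMilz2024} is the estimate
\begin{align}
  \label{eq:limilz}
  \chi_{\mathrm{nor}}(v_h;\tau)
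  \leq \chi_{\mathrm{nor},h}(v_h;\tau)
  + (\tau + L_{\nabla \Jhat})\rho_{\mathrm{prox}}(h)
  + \rho_{\nabla \Jhat}(h)
  + \rho_{\Pi}(h)\ell_{\nabla \Jhat}.
\end{align}
Its last three terms, defined in section~\ref{sec:estimates}, account for the
approximation of $\psi$, of $\Jhat$, and of $U$, respectively.

Our contribution is a simpler proof of \eqref{eq:limilz}. It rests on the fact
that a vector close to both $U_h$ and $U_h^\perp$ is short. Because these two
distances add in squares, the proof also improves \eqref{eq:limilz}, and we
show that the improved bound is attained. The estimates for the two other
criticality measures treated in \cite{LiMilz2024} follow in a few lines each.
The one for the gap function needs a small correction to its hypotheses.

The only earlier proof of \eqref{eq:limilz} that we know of is the one in
\cite{LiMilz2024}. We take the framework from that paper, as well as the
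Lipschitz step that passes from one proximal point to the other. Locating a
vector by means of two orthogonal affine subspaces is the idea of the
hypercircle method of Prager and Synge \cite{PragerSynge1947}. Separating a
best approximation error from a consistency error that is tested only in
discrete directions is familiar from Strang's first lemma \cite{Strang1972}.
We use these two ideas, but no results of those papers. In a finite dimensional
setting, Royset \cite[Prop.~6.1]{Royset2022} bounds the residual of an
optimality condition by a solver tolerance plus an approximation error between
graphs, in the tradition of Polak's consistent approximations
\cite{Polak1997}.

\section{Notation and preliminaries}

Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)_H$ and norm
$\|\cdot\|_H$. If $f$ is G\^ateaux differentiable on an open subset of $H$, then
$\nabla f(u) \in H$ is the vector for which $(\nabla f(u),w)_H$ is the
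derivative of $f$ at $u$ in the direction $w$, for all $w \in H$. For a proper,
closed, convex function $\phi \colon H \to (-\infty,\infty]$, we write
$\prox{\phi}{v}$ for the unique minimizer of $\phi + (1/2)\|\cdot - v\|_H^2$.
It belongs to the domain of $\phi$. If $\phi$ is the indicator function $I_C$
of a set $C$, this minimizer is the projection $\proj{C}{v}$.

Let $\dist(x,C) \coloneqq \inf_{y \in C}\|x-y\|_H$. For a closed subspace
$M \subset H$, the Pythagorean theorem reads
\begin{align}
  \label{eq:pythagoras}
  \|x\|_H^2 = \dist(x,M^\perp)^2 + \dist(x,M)^2
  \quad \text{for all} \quad x \in H.
\end{align}

\section{Optimization problems and their discretizations}

The following conditions make the criticality measures well defined.

\begin{assumption}[problem data]
  \label{ass:data}
  The space $U$ is a real Hilbert space, $V_U \subset U$ is open, and
  $W_U \subset V_U$. For every $h > 0$:
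  \begin{enumerate}[nosep]
    \item $U_h$ is a closed subspace of $U$, with the inner product of $U$ and
    the orthogonal projection $\Pi_h \colon U \to U_h$.
    \item $\Jhat, \Jhat_h \colon V_U \to \mathbb{R}$ are G\^ateaux
    differentiable, and $\jhat_h$ is the restriction of $\Jhat_h$ to
    $V_U \cap U_h$.
    \item $\psi \colon U \to (-\infty,\infty]$ and
    $\psi_h \colon U_h \to (-\infty,\infty]$ are proper, closed, convex
    functions whose domains lie in $W_U$.
  \end{enumerate}
\end{assumption}

The gradient of $\jhat_h$ and the proximity operator of $\psi_h/\tau$ are taken
in the Hilbert space $U_h$.

\begin{remark}
  In \cite{LiMilz2024}, the objectives are $\Jhat(u) = J(S(u),u)$ and
  $\Jhat_h(u) = J(S_h(u),u)$ with continuously differentiable $J$, $S$, and
  $S_h$, which is a special case of~(b). The space $U_h$ is introduced there as
  finite dimensional, and its closedness is implicit in the definition of
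  $\Pi_h$.
\end{remark}

\section{Error estimates}
\label{sec:estimates}

All constants below and all values of the functions $\rho$ are nonnegative real
numbers.

\begin{assumption}[regularity and consistency]
  \label{ass:regularity}
  There is a normed space $\widehat{U} \subset U$ such that for every $h > 0$
  and $u_h \in W_U \cap U_h$:
  \begin{enumerate}[nosep]
    \item $\|v - \Pi_h v\|_U \leq \rho_{\Pi}(h)\|v\|_{\widehat{U}}$ for all
    $v \in \widehat{U}$.
    \item $\nabla \Jhat(u_h) \in \widehat{U}$ and
    $\|\nabla \Jhat(u_h)\|_{\widehat{U}} \leq \ell_{\nabla \Jhat}$.
    \item $\|\nabla \Jhat(u_h) - \nabla \Jhat_h(u_h)\|_U
    \leq \rho_{\nabla \Jhat}(h)$.
    \item $\nabla \Jhat$ is $L_{\nabla \Jhat}$-Lipschitz on $W_U$.
  \end{enumerate}
\end{assumption}

\subsection{Normal map-based error estimates}

One more condition links $\psi_h$ to $\psi$.

\begin{assumption}[proximity operators]
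  \label{ass:prox}
  For every $h > 0$ and $v_h \in U_h$,
  \begin{align*}
    \|\prox{\psi/\tau}{v_h} - \prox{\psi_h/\tau}{v_h}\|_U
    \leq \rho_{\mathrm{prox}}(h).
  \end{align*}
\end{assumption}

Assumptions~\ref{ass:data}--\ref{ass:prox} are contained in the hypotheses of
\cite[Thm.~1]{LiMilz2024}, with the same constants. The next result therefore
includes that theorem.

\begin{theorem}
  \label{thm:nor}
  Let $\tau > 0$. Under Assumptions~\ref{ass:data}--\ref{ass:prox}, every
  $h > 0$ and $v_h \in U_h$ satisfy
  \begin{align}
    \label{eq:main}
    \begin{aligned}
      \chi_{\mathrm{nor}}(v_h;\tau)
      & \leq
      \sqrt{\big(\chi_{\mathrm{nor},h}(v_h;\tau)
        + \rho_{\nabla \Jhat}(h)\big)^2
        + \big(\rho_{\Pi}(h)\ell_{\nabla \Jhat}\big)^2}
      \\
      & \quad + (\tau + L_{\nabla \Jhat})\rho_{\mathrm{prox}}(h).
    \end{aligned}
  \end{align}
  In particular, \eqref{eq:limilz} holds, since $\sqrt{s^2+t^2} \leq s+t$ for
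  $s, t \geq 0$.
\end{theorem}

\begin{proof}
  Put $r(u) \coloneqq \tau(v_h-u) + \nabla \Jhat(u)$, and let
  $u_h \in W_U \cap U_h$. Then
  \begin{align*}
    \tau(v_h-u_h) + \Pi_h \nabla \Jhat(u_h) \in U_h
    \quad \text{and} \quad
    \nabla \Jhat_h(u_h) - \nabla \jhat_h(u_h) \in U_h^\perp,
  \end{align*}
  the latter because $\Jhat_h$ and its restriction $\jhat_h$ have the same
  derivative in every direction in $U_h$. Subtracting either vector from
  $r(u_h)$ and using Assumption~\ref{ass:regularity}(a)--(c) gives
  \begin{align}
    \label{eq:distances}
    \begin{aligned}
      \dist(r(u_h),U_h)
      & \leq \|\nabla \Jhat(u_h) - \Pi_h \nabla \Jhat(u_h)\|_U
      \leq \rho_{\Pi}(h)\ell_{\nabla \Jhat},
      \\
      \dist(r(u_h),U_h^\perp)
      & \leq \|\tau(v_h-u_h) + \nabla \jhat_h(u_h)\|_U
      + \rho_{\nabla \Jhat}(h).
    \end{aligned}
  \end{align}
  Take $u_h = \prox{\psi_h/\tau}{v_h}$. By \eqref{eq:pythagoras},
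  $\|r(u_h)\|_U$ is at most the square root in \eqref{eq:main}. As $r$ is
  $(\tau + L_{\nabla \Jhat})$-Lipschitz on $W_U$, Assumption~\ref{ass:prox}
  yields
  \[
    \chi_{\mathrm{nor}}(v_h;\tau) = \|r(\prox{\psi/\tau}{v_h})\|_U
    \leq \|r(u_h)\|_U + (\tau + L_{\nabla \Jhat})\rho_{\mathrm{prox}}(h).
    \qedhere
  \]
\end{proof}

For a fixed $h$, equality can occur in \eqref{eq:main}, whichever positive
values are prescribed for the terms on its right-hand side.

\begin{example}
  \label{ex:sharp}
  Let $a$, $b$, $c$, $\delta$, $L$, and $\tau$ be positive. Take
  $U = V_U = \mathbb{R}^2$ and $U_h = \mathbb{R} \times \{0\}$. With
  $g \coloneqq (a+b,c)$ and $p \coloneqq -\delta g/\|g\|_U$, set
  \begin{align*}
    \Jhat(u) \coloneqq (g,u)_U - (L/2)\|u\|_U^2, \quad
    \Jhat_h(u) \coloneqq \Jhat(u) - b u_1, \quad
    \psi \coloneqq I_{\{p\}}, \quad
    \psi_h \coloneqq I_{\{0\}}.
  \end{align*}
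  Let $W_U \coloneqq \{0,p\}$, so that $W_U \cap U_h = \{0\}$, and let
  $\widehat{U}$ be $\mathbb{R}^2$ with the norm
  $\max\{|u_1|/(a+b), |u_2|/c\}$.
  Assumptions~\ref{ass:data}--\ref{ass:prox} hold with
  \begin{align*}
    \rho_{\Pi}(h) = c, \quad \ell_{\nabla \Jhat} = 1, \quad
    \rho_{\nabla \Jhat}(h) = b, \quad L_{\nabla \Jhat} = L, \quad
    \rho_{\mathrm{prox}}(h) = \delta.
  \end{align*}
  Since $\nabla \jhat_h(0) = (a,0)$, we have
  $\chi_{\mathrm{nor},h}(0;\tau) = a$, while
  \begin{align*}
    \chi_{\mathrm{nor}}(0;\tau) = \|g - (\tau+L)p\|_U
    = \sqrt{(a+b)^2+c^2} + (\tau+L)\delta.
  \end{align*}
\end{example}

\subsection{Canonical criticality measure-based error estimates}

The canonical criticality measures for \eqref{eq:problem} and
\eqref{eq:problemh} are
\begin{align*}
  \chi_{\mathrm{can}}(u;\tau)
  & \coloneqq \|u - \prox{\psi/\tau}{u - (1/\tau)\nabla \Jhat(u)}\|_U,
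  \\
  \chi_{\mathrm{can},h}(u_h;\tau)
  & \coloneqq
  \|u_h - \prox{\psi_h/\tau}{u_h - (1/\tau)\nabla \jhat_h(u_h)}\|_U.
\end{align*}
The bounds \eqref{eq:distances} were derived from Assumptions~\ref{ass:data}
and~\ref{ass:regularity} alone, for arbitrary $v_h \in U_h$ and
$u_h \in W_U \cap U_h$. With $v_h = u_h - (1/\tau)\nabla \jhat_h(u_h)$, they
combine with \eqref{eq:pythagoras} to give
\begin{align}
  \label{eq:gradient}
  \|\nabla \Jhat(u_h) - \nabla \jhat_h(u_h)\|_U
  \leq \sigma(h) \coloneqq
  \sqrt{\rho_{\nabla \Jhat}(h)^2
    + \big(\rho_{\Pi}(h)\ell_{\nabla \Jhat}\big)^2}.
\end{align}
Because
$\sigma(h) \leq \rho_{\nabla \Jhat}(h) + \rho_{\Pi}(h)\ell_{\nabla \Jhat}$, the
following result includes \cite[Thm.~2]{LiMilz2024}.

\begin{theorem}
  \label{thm:can}
  Let $\tau > 0$. Under Assumptions~\ref{ass:data}--\ref{ass:prox}, every
  $h > 0$ and $u_h \in W_U \cap U_h$ satisfy
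  \begin{align*}
    \chi_{\mathrm{can}}(u_h;\tau)
    \leq \chi_{\mathrm{can},h}(u_h;\tau) + \rho_{\mathrm{prox}}(h)
    + \sigma(h)/\tau.
  \end{align*}
\end{theorem}

\begin{proof}
  Let $v_h \coloneqq u_h - (1/\tau)\nabla \jhat_h(u_h) \in U_h$. The proximity
  operator of a proper, closed, convex function is $1$-Lipschitz
  \cite[Prop.~12.28]{Bauschke2017}, so \eqref{eq:gradient} gives
  \begin{align*}
    \chi_{\mathrm{can}}(u_h;\tau)
    \leq \|u_h - \prox{\psi/\tau}{v_h}\|_U + \sigma(h)/\tau.
  \end{align*}
  By Assumption~\ref{ass:prox}, the norm on the right is at most
  $\chi_{\mathrm{can},h}(u_h;\tau) + \rho_{\mathrm{prox}}(h)$.
\end{proof}

\subsection{Gap function-based error estimates}

Now let $\psi = \phi + I_{\Uad}$ and $\psi_h = \phi + I_{\Pi_h \Uad}$, with
$\phi \colon U \to \mathbb{R}$ convex and $\Uad \subset U$ nonempty, bounded,
closed, and convex. The gap functions are
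\begin{align*}
  \chi_{\mathrm{gap}}(u)
  & \coloneqq \sup_{v \in \Uad}
  \big\{(\nabla \Jhat(u),u-v)_U + \phi(u) - \phi(v)\big\},
  \\
  \chi_{\mathrm{gap},h}(u_h)
  & \coloneqq \sup_{v_h \in \Pi_h \Uad}
  \big\{(\nabla \jhat_h(u_h),u_h-v_h)_U + \phi(u_h) - \phi(v_h)\big\}.
\end{align*}
The conditions of \cite[sect.~4.3]{LiMilz2024} take the place of
Assumption~\ref{ass:prox}.

\begin{assumption}[feasible sets]
  \label{ass:proj}
  The set $W_U$ is bounded, and $\phi$ is $L_\phi$-Lipschitz on $W_U$. For every
  $h > 0$, $u \in U$, and $v_h \in U_h$,
  \begin{align*}
    \phi(\Pi_h u) \leq \phi(u)
    \quad \text{and} \quad
    \|\proj{\Uad}{v_h} - \proj{\Pi_h \Uad}{v_h}\|_U
    \leq \rho_{\mathrm{proj}}(h).
  \end{align*}
\end{assumption}

\begin{theorem}
  \label{thm:gap}
  Let $h > 0$, $u_h \in \Pi_h \Uad$, and
  $\bar u_h \coloneqq \proj{\Uad}{u_h}$. Under Assumptions~\ref{ass:data},
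  \ref{ass:regularity}, and~\ref{ass:proj},
  \begin{align*}
    \chi_{\mathrm{gap}}(\bar u_h)
    & \leq \chi_{\mathrm{gap},h}(u_h)
    + \big(\|\nabla \Jhat(u_h)\|_U + L_\phi\big)\rho_{\mathrm{proj}}(h)
    \\
    & \quad + \mathrm{diam}(W_U)
    \big[L_{\nabla \Jhat}\,\rho_{\mathrm{proj}}(h) + \sigma(h)\big].
  \end{align*}
\end{theorem}

\begin{proof}
  As in \cite{LiMilz2024}, we compare each $v \in \Uad$ with $\Pi_h v$. The
  points $u_h$, $\bar u_h$, and $v$ lie in $W_U$, and
  $\|\bar u_h - u_h\|_U \leq \rho_{\mathrm{proj}}(h)$ because
  $u_h \in \Pi_h \Uad$. Hence
  \begin{align*}
    \phi(\bar u_h) - \phi(v)
    \leq \phi(u_h) - \phi(\Pi_h v) + L_\phi\,\rho_{\mathrm{proj}}(h).
  \end{align*}
  Since $\nabla \jhat_h(u_h)$ is orthogonal to $v - \Pi_h v$,
  \begin{align*}
    (\nabla \Jhat(\bar u_h), \bar u_h - v)_U
    & = (\nabla \jhat_h(u_h), u_h - \Pi_h v)_U
    + (\nabla \Jhat(u_h) - \nabla \jhat_h(u_h), u_h - v)_U
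    \\
    & \quad + (\nabla \Jhat(u_h), \bar u_h - u_h)_U
    + (\nabla \Jhat(\bar u_h) - \nabla \Jhat(u_h), \bar u_h - v)_U.
  \end{align*}
  Bound the last three inner products by the Cauchy--Schwarz inequality,
  \eqref{eq:gradient}, and Assumption~\ref{ass:regularity}(d). Then add the two
  displays and take the supremum over $v$.
\end{proof}

\begin{remark}
  If $\|\cdot\|_U \leq \|\cdot\|_{\widehat{U}}$, as for $H^1 \subset L^2$, then
  $\|\nabla \Jhat(u_h)\|_U \leq \ell_{\nabla \Jhat}$, and
  Theorem~\ref{thm:gap} gives the bound of \cite[Thm.~3]{LiMilz2024} for
  $u_h \in \Pi_h \Uad$. That theorem is stated for all $u_h \in W_U \cap U_h$,
  but its proof tacitly uses both this normalization and the feasibility of
  $u_h$. Feasibility cannot be dropped. Take
  $U = U_h = \widehat{U} = \mathbb{R}$, $\Uad = [0,1]$, $W_U = [-1,1]$,
  $\phi = 0$, and $\Jhat(u) = \Jhat_h(u) = u$. All functions $\rho$ may be
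  taken to be zero, yet $u_h = -1$ gives
  $\chi_{\mathrm{gap}}(\bar u_h) = 0 > -1 = \chi_{\mathrm{gap},h}(u_h)$.
\end{remark}

\section{Discussion}

The original proof of \eqref{eq:limilz} is already elementary, so we spell out
what has been saved. It begins by computing $\nabla \jhat_h$ from the adjoint
of the inclusion $U_h \to U$ and two Riesz maps, and by identifying their
composition with an orthogonal projection \cite[sect.~3]{LiMilz2024}. It then
turns one normal map into the other one term at a time. Two three-term triangle
inequalities and the bound on the operator norm of $\Pi_h$ lead to a five-term
auxiliary estimate \cite[Lem.~6]{LiMilz2024}, into which the assumptions are
inserted.

The proof of Theorem~\ref{thm:nor} needs neither the operator calculus nor the
auxiliary estimate. It examines the single vector $r(u_h)$, and each of the two
distances in \eqref{eq:distances} is bounded by exhibiting one point. The
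gradient formula survives only in its weak form, as the observation that
restricting a function to $U_h$ does not change its derivatives along $U_h$.
The two distances also explain the shape of the bound. The optimization error
and the gradient error control the component of the residual in $U_h$, and the
projection error controls the component in $U_h^\perp$. Example~\ref{ex:sharp}
shows that, for a fixed discretization, nothing is lost by this argument.

\begin{thebibliography}{9}
\footnotesize

\bibitem{Bauschke2017}
H.~H. Bauschke and P.~L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
2nd ed., Springer, Cham, 2017.

\bibitem{LiMilz2024}
D.~Li and J.~Milz,
\emph{Criticality measure-based error estimates for infinite dimensional
optimization}, arXiv:2402.15948, version of February 2024.

\bibitem{Polak1997}
E.~Polak,
\emph{Optimization: Algorithms and Consistent Approximations},
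Springer, New York, 1997.

\bibitem{PragerSynge1947}
W.~Prager and J.~L. Synge,
\emph{Approximations in elasticity based on the concept of function space},
Quart. Appl. Math., 5 (1947), pp.~241--269.

\bibitem{Robinson1992}
S.~M. Robinson,
\emph{Normal maps induced by linear transformations},
Math. Oper. Res., 17 (1992), pp.~691--714.

\bibitem{Royset2022}
J.~O. Royset,
\emph{Consistent approximations in composite optimization},
arXiv:2201.05250, 2022.

\bibitem{Strang1972}
G.~Strang,
\emph{Variational crimes in the finite element method},
in The Mathematical Foundations of the Finite Element Method with Applications
to Partial Differential Equations, A.~K. Aziz, ed., Academic Press, New York,
1972, pp.~689--710.

\end{thebibliography}

\end{document}
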